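# Norm Collapse in Angle Domain Guidance: A Sharp $\omega^{-1/3}$ Law for Gaussian Target Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Angle Domain Guidance (ADG; Jin et al., 2025) replaces the extrapolation in classifier-free guidance by a rotation of the denoised estimate, capped at $\pi/3$. It is meant to keep the latent norm stable at large guidance weight $\omega$, but its guarantee is only a one-step upper bound. We show that the norm can collapse, and we find the sharp worst-case rate. We assume exact scores, deterministic sampling, and a target class $\mathcal N(\mu,I)$.

Take any class of an identity-covariance Gaussian mixture with at least two components, distinct means, and dimension at least two. For almost every seed, the output on a uniform $N$-step grid has norm $O(N^{-1/2})$ once $\omega$ is large enough. Conversely, if the log-classifier is Lipschitz and the seed norm is at least $26|\mu|$, the output norm is at least of order $\omega^{-1/3}$ on every grid of angular mesh at most $\pi/4$. Two examples attain this rate. For an extreme class of a mixture on a line through the origin, and almost every sufficiently large seed, the norm on the uniform grid has order $N^{-1/2}+\min\{1,N/\omega\}$. For an explicit spiral classifier in high dimension, the exact ODE attains the rate with high probability. A smaller cap $\Theta$ changes the exponent to $\tan^2(\Theta/2)$.

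## 1. Introduction

Classifier-free guidance (CFG; Ho & Salimans, 2021) strengthens conditioning by extrapolating from the unconditional prediction through the conditional one. Large weights push samples outward. Chidambaram et al. (2024) proved growth of order $\sqrt\omega$ for two Gaussians on the line. Jin et al. (2025) proved outward displacement for every *surface class* of an identity-covariance Gaussian mixture, meaning a class whose mean is a vertex of the convex hull of the means.

Since Gaussian latents concentrate near a sphere, Jin et al. proposed rotating the prediction. Their Proposition 4.1 shows that the ADG prediction is at most $\sqrt2$ times as long as the conditional one. Other recent methods also cap or restore the length of each prediction (Peng & Ma, 2026; Zilberstein et al., 2026). Can the guarantee for ADG be improved to say that the *generated sample* keeps its norm, up to constants, at every weight?

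We show that it cannot. A sampler moves toward its prediction. If the prediction is a rotated copy of the current point, this motion follows a chord and enters the sphere. The losses multiply over the steps. On the mixture model used to motivate ADG, they carry the sample to the origin as $\omega\to\infty$ and then $N\to\infty$, even if another class is centered there.

We then find the best lower bound that remains true. For a Gaussian target class, a Lipschitz log-classifier, and a seed that is large relative to the target mean, it has order $\omega^{-1/3}$. The discrete algorithm attains it on two Gaussians by overshooting repeatedly. The exact ODE attains it on a spiral classifier, so an accurate solver does not remove the effect in general. Finally, deleting one cosine from the update gives two-sided bounds independent of $\omega$ on uniform grids.

## 2. Background

### 2.1 Conditional Diffusion Model

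We use the angular form of the variance-preserving process (Salimans & Ho, 2022). A clean point $y\in\mathbb R^d$ is observed as $x=ay+bZ$, where $Z$ is standard Gaussian and
$$a=\sqrt{\bar\alpha}=\cos\varphi,\qquad b=\sqrt{1-\bar\alpha}=\sin\varphi .$$
Sampling starts from a seed $x_T\sim\mathcal N(0,I)$ at a fixed level $\varphi_T\in(0,\pi/2)$, with coefficients $a_T,b_T$. We write $|\cdot|$ for the Euclidean norm.

Let $q(y)$ be the probability of the target class given the clean point $y$.

**Assumption 2.1.** The target class has law $\mathcal N(\mu,I)$, and $\log q$ is $R$-Lipschitz. We put $B=|\mu|+R$.

Let $D$ and $U$ be the conditional and unconditional posterior means of $y$ given $x$. The conditional posterior is $\mathcal N(D,b^2I)$. The unconditional posterior is this Gaussian reweighted by $1/q$. Gaussian integration by parts gives
$$D=ax+b^2\mu,\qquad U=D-b^2g,\qquad g=\mathbb E[\nabla\log q(y)\mid x],\qquad |g|\le R. \tag{1}$$

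By a *Gaussian mixture* we mean $\sum_j\pi_j\mathcal N(\mu_j,I)$ with finitely many components, at least two, positive weights, and distinct means. The target is $\mu=\mu_1$. Assumption 2.1 then holds with $R=\max_j|\mu-\mu_j|$, and
$$g=\sum_j\pi_j(x)(\mu-\mu_j),\qquad \pi_j(x)\propto\pi_j\exp\big(a\langle x,\mu_j\rangle-a^2|\mu_j|^2/2\big). \tag{2}$$

### 2.2 Angle Domain Guidance

Let $\gamma$ be the angle between $D$ and $U$, and let $n$ be the unit vector along $D-\operatorname{proj}_UD$. For a weight $\omega\ge1$ and a cap $\Theta\in(0,\pi/3]$, the ADG prediction is
$$G=\cos\theta\,D+\sin\theta\,|D|\,n,\qquad \theta=\min\{(\omega-1)\gamma,\Theta\}. \tag{3}$$
If $D$ and $U$ are linearly dependent, we set $\gamma=\theta=0$ and $n=0$. A step is *saturated* if $\theta=\Theta$.

A *grid* is a sequence $0=\varphi_0<\dots<\varphi_N=\varphi_T$ with $\Delta_k=\varphi_k-\varphi_{k-1}\le\pi/4$. The *uniform grid* has $\varphi_k=k\varphi_T/N$ and $N\ge2$. Starting from $x_N=x_T$, step $k$ is the DDIM update (Song et al., 2021)
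$$x_{k-1}=\frac{b_{k-1}}{b_k}\,x_k+\frac{\sin\Delta_k}{b_k}\,G. \tag{4}$$
For $\Theta=\pi/3$ this is Algorithm 1 of Jin et al. We read the factor $\bar\alpha_t$ multiplying the prediction in its noise estimate as the standard $\sqrt{\bar\alpha_t}$. The corresponding *ADG ODE* is $dx/d\varphi=(ax-G)/b$.

We abbreviate
$$\kappa=1-\cos\Theta,\qquad s=\sin\Theta,\qquad \tau=\frac{\kappa}{2-\kappa}=\tan^2\frac\Theta2 .$$
The published cap gives $\kappa=1/2$ and $\tau=1/3$.

## 3. Revisiting Angle Domain Guidance

### 3.1 Norm Collapse in ADG

The first result places no condition on the arrangement of the means.

**Theorem 3.1 (Norm collapse).** Consider any class of any Gaussian mixture in dimension $d\ge2$, and the uniform grid with $N$ steps. For almost every $x_T$, there is $\omega_0<\infty$ such that the output $x_0$ is the same for all $\omega\ge\omega_0$ and satisfies
$$|x_0|\le C\,(|x_T|+B)\,N^{-\kappa}.$$
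Here $C$ is an absolute constant. In particular, $\lim_{N\to\infty}\lim_{\omega\to\infty}x_0=0$ almost surely.

Collapse can also destroy alignment. Take two equally likely classes with means $\mu$ and $0$. The target is a surface class, so Theorem 3.2 of Jin et al. implies that the CFG ODE raises its classifier probability above that of the unguided sample. Under ADG, this probability tends in the iterated limit to
$$q(0)=\frac1{1+e^{|\mu|^2/2}},$$
which is arbitrarily small for well-separated classes.

### 3.2 The Sharp Rate of Collapse

At a finite weight, only a limited amount of norm can be lost.

**Theorem 3.2 (Norm floor).** Under Assumption 2.1, for every grid, every $\omega\ge1$, and every nonzero seed with $|x_T|\ge26|\mu|$,
$$|x_0|\ge\frac{|x_T|}{256}\left(1+\frac{\omega R}{|x_T|}\right)^{-\tau}.$$

The exponent cannot be improved, even for the symmetric mixture with means $\pm\mu$.

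**Theorem 3.3 (Exact order on collinear mixtures).** Let $d\ge2$. Suppose that the means of a Gaussian mixture lie on a line through the origin and that the target is a surface class. There is $C_0=C_0(\Theta,\varphi_T)$ such that, for almost every $x_T$ with $|x_T|\ge C_0B$, the output on the uniform grid satisfies
$$|x_0|\asymp N^{-\kappa}+\min\{1,N/\omega\}^{\kappa/(1-\kappa)}\qquad\text{for all }N\ge2,\ \omega\ge1.$$
The implied constants depend on $x_T$, the mixture, $\Theta$, and $\varphi_T$, but not on $N$ or $\omega$. In particular, $|x_0|\asymp\omega^{-\tau}$ when $N\asymp\omega^{1/(2-\kappa)}$.

For the published cap, the order is $N^{-1/2}+\min\{1,N/\omega\}$. Adding steps deepens the collapse until $N\asymp\omega^{2/3}$, and the norm returns to constant order at $N\asymp\omega$. For fixed $B$, the seed conditions in both theorems hold with probability $1-e^{-\Omega(d)}$ as $d\to\infty$.

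We outline where the exponent comes from; complete proofs are in Appendices D and E. For $\mu=0$ and $v=\log(b_T/b)$, the ADG ODE is
$$\frac{dx}{dv}=-(1-\cos\theta)\,x+\sin\theta\,|x|\,n. \tag{5}$$
The vector $n$ is almost perpendicular to $x$, so saturation makes $|x|$ decay like $b^\kappa$. By (1), $\gamma$ is at most of order $b^2/|x|$. Saturation must therefore end by the time $\omega b^{2-\kappa}$ is of order one. At that point $b^\kappa\asymp\omega^{-\tau}$.

The harder task is to show that saturation lasts this long, because rotation stops when $D$ aligns with $U$. In Theorem 3.3 the iterates jump back and forth across the aligned direction. We prove that both sides of this oscillation move away from alignment.

### 3.3 Collapse without Discretization

In collinear mixtures, sufficiently fine grids prevent collapse. We now construct a distribution for which the exact ODE collapses. Its preferred direction turns as the radius decreases, so the sample keeps chasing it.

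Put $\lambda=\cot(\Theta/2)$ and
$$\mathbf e(l)=(\cos\lambda l,\,-\sin\lambda l,\,0,\dots,0).$$
For $0<|y|\le2\sqrt d$, define $F(y)=\langle y,\mathbf e(\log|y|)\rangle$. Set $F(0)=0$, and set $F(y)=F(2\sqrt d\,y/|y|)$ outside this ball. Define
$$q(y)=\exp\!\big(F(y)/\sqrt d-2\big),\qquad p(y)\propto\frac{\mathcal N(y;0,I)}{q(y)}. \tag{6}$$
Draw $y\sim p$ and assign it to the target class with probability $q(y)\in[e^{-4},1]$. The target class has law exactly $\mathcal N(0,I)$ and prior probability at least $e^{-4}$. Assumption 2.1 holds with $R=(1+\lambda)/\sqrt d$. The distribution does not depend on $\omega$.

**Theorem 3.4 (Spiral collapse).** There are $c,C,d_0>0$, depending only on $\Theta$ and $\varphi_T$, with the following property. For $d\ge d_0$, with probability at least $1-Ce^{-cd}$ over the seed, the ADG ODE for (6) has a unique solution for every $\omega\ge1$, and its endpoint satisfies
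$$c\sqrt d\,(1+\omega/d)^{-\tau}\le|x_0|\le C\sqrt d\,(1+\omega/d)^{-\tau}.$$

Here $|x_T|\asymp\sqrt d$ and $\omega R/|x_T|\asymp\omega/d$. The endpoint therefore matches the whole expression in Theorem 3.2, with constants independent of the dimension.

## 4. Guidance without the Cosine

The inward term in (5) comes from the factor $\cos\theta$ in (3). Removing it gives
$$G^{\mathrm{tan}}=D+\sin\theta\,|D|\,n .$$
This is a clipped linear increment, close to the projected guidance of Sadat et al. (2025).

**Proposition 4.1.** Under Assumption 2.1, use $G^{\mathrm{tan}}$ in (4). On every uniform grid, for every seed and every $\omega\ge1$,
$$\tfrac12|x_T|-4|\mu|\le|x_0|\le3|x_T|+18B .$$

## 5. Discussion

Preserving the length of the prediction and preserving the length of the sample are different requirements. At low noise, the second asks that the *increment* $G-D$ be tangent to the sphere. A nontrivial rotation has an increment pointing inward.

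Our results concern exact scores, a Gaussian target class, and deterministic sampling. The weights needed for collapse can be very large, and we make no claim about trained models at the weights tested by Jin et al. For general mixtures, Theorem 3.1 does not bound $\omega_0$. The example for the exact ODE satisfies Assumption 2.1 but is not a finite Gaussian mixture. Proposition 4.1 controls only the norm and gives no alignment guarantee.

## 6. Conclusion

The one-step bound for ADG cannot be extended to two-sided control of the output uniformly in the weight and the grid. Under Assumption 2.1, for seeds large relative to the target mean, the sharp worst-case rate is $\omega^{-\tan^2(\Theta/2)}$. For the published algorithm this is $\omega^{-1/3}$.

## References

- Arora, S., Li, Z., and Panigrahi, A. Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745, 2022.
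- Chidambaram, M., Gatmiry, K., Chen, S., Lee, H., and Lu, J. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074, 2024.
- Ho, J. and Salimans, T. Classifier-free diffusion guidance. NeurIPS Workshop on Deep Generative Models, 2021.
- Jin, C., Xiao, Z., Liu, C., and Gu, Y. Angle domain guidance: Latent diffusion requires rotation rather than extrapolation. ICML, 2025. arXiv:2506.11039.
- Nahin, P. J. *Chases and Escapes*. Princeton University Press, 2007.
- Peng, J. and Ma, Z. Classifier-free guidance in flow matching: Non-autonomous potentials, overshoot, and posterior-mean control. arXiv:2609.24287, 2026.
- Sadat, S., Hilliges, O., and Weber, R. M. Eliminating oversaturation and artifacts of high guidance scales in diffusion models. ICLR, 2025.
- Salimans, T. and Ho, J. Progressive distillation for fast sampling of diffusion models. ICLR, 2022.
- Song, J., Meng, C., and Ermon, S. Denoising diffusion implicit models. ICLR, 2021.
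- Wu, Y., Chen, M., Li, Z., Wang, M., and Wei, Y. Theoretical insights for diffusion guidance: A case study for Gaussian mixture models. arXiv:2403.01639, 2024.
- Zhang, S. Guidance breaks the fitted operator: A terminal-fitted repair for classifier-free guidance. arXiv:2607.07665, 2026.
- Zilberstein, N., Purohit, K., Sahraee-Ardakan, M., Hu, Y., Talebi, H., Milanfar, P., and Delbracio, M. A geometric analysis of density and amplitude coupling in classifier-free guidance. arXiv:2612.05170, 2026.

## A. Related Work

### A.1 Theoretical Analyses of Guidance

**Comparison to Jin et al. (2025).** The algorithm, the mixture setting, and surface classes come from this work. Its trajectory results concern CFG. For ADG it proves $|G|\le\sqrt2|D|$ and describes the method as heuristic. Our results are consistent with that inequality and limit what can be added to it.

**Comparison to Wu et al. (2024) and Chidambaram et al. (2024).** These works analyze confidence gains and outward displacement under linear guidance. Theorem 3.3 includes the symmetric two-Gaussian example, embedded in higher dimension, and finds the opposite norm behavior for ADG.

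**Comparison to Zhang (2026).** This work derives step-size thresholds of order $1/\omega$ for reflection and instability of linear CFG on a Gaussian model. Overshooting also drives Theorem 3.3. Here the cap keeps the oscillation bounded, and its cumulative effect is contraction. Related period-two behavior occurs in normalized gradient descent (Arora et al., 2022). Theorem 3.4 involves no solver error.

### A.2 Norm Control

**Comparison to Peng & Ma (2026).** This work caps the guided posterior mean and notes that the guarantee is pointwise rather than a bound on the final sample. Our bounds concern the final sample of a different rule.

**Comparison to Sadat et al. (2025) and Zilberstein et al. (2026).** Suppressing the radial part of the guidance increment is due to Sadat et al. Zilberstein et al. prove that a joint projection leaves the final log-density independent of the weight along the ODE for a Gaussian class. They also observe that restoring prediction norms reintroduces a density forcing. This is the closest precedent we know for our mechanism. Their guarantees cover the projection alone. We are not aware of an earlier collapse theorem or sharp collapse rate for rotational guidance.

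## B. Step Estimates and Proof of Proposition 4.1

Define
$$r_k=\frac{b_{k-1}}{b_k},\qquad h_k=\frac{a_k\sin\Delta_k}{b_k},\qquad \ell_k=b_k\sin\Delta_k .$$
Then $r_k+h_k=\cos\Delta_k$. Concavity of $\log\cos$ gives $\cos\Delta\ge2^{-2\Delta/\pi}$ on $[0,\pi/4]$. Thus
$$\prod_k\cos\Delta_k\ge\tfrac12,\qquad \sum_{j\le k}\ell_j\le b_k\varphi_k\le2b_k^2. \tag{7}$$
On the uniform grid, concavity of $\sin$ also gives $h_k\le1-r_k\le1/k$.

Since $n\perp U$, equation (1) implies
$$\langle n,D\rangle=|D|\sin\gamma=b^2\langle n,g\rangle\in[0,b^2R],\qquad \gamma|D|\le\pi b^2R. \tag{8}$$
The last bound is trivial if $|D|\le b^2R$. Otherwise $\gamma$ is acute and $\gamma\le\frac\pi2\sin\gamma$. In particular,
$$|G-D|\le2\theta|D|\le2\pi\omega Rb^2. \tag{9}$$

**Lemma B.1.** If step $k$ uses the prediction $\alpha D+\beta|D|n$ with $\alpha,\beta\in[0,1]$, then
$$(r_k+\alpha h_k)|x_k|-2|\mu|\ell_k\le|x_{k-1}|\le|r_k+h_k(\alpha+i\beta)|\,|x_k|+3B\ell_k .$$

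*Proof.* Drop the index $k$. The prediction equals $MD$, where
$$M=(\alpha+\beta\sin\gamma)I+\beta\cos\gamma\,J.$$
Here $J$ is a quarter turn in $\operatorname{span}(D,U)$, extended by zero, and $J=0$ in the degenerate case. We have $\|M\|\le2$ and $\langle x,Mx\rangle\ge\alpha|x|^2$. The new point is $(rI+hM)x+\ell M\mu$, which gives the lower bound.

Since $\big||D|-a|x|\big|\le b^2|\mu|$, the new point is within $2|\mu|\ell$ of
$$w=(r+\alpha h)x+\beta h|x|n .$$
Equations (1) and (8) give $h\langle x,n\rangle\le B\ell$. With $\rho=|r+h(\alpha+i\beta)|$, it follows that
$$|w|^2\le\rho^2|x|^2+2\rho|x|B\ell\le(\rho|x|+B\ell)^2.\qquad\square$$

For ADG, $\rho\le r_k+h_k\le1$. Hence
$$|x_j|\le|x_k|+6Bb_k^2\qquad(j\le k). \tag{10}$$

**Lemma B.2.** On the uniform grid, suppose that steps $m,m-1,\dots,k+1$ are saturated, where $1\le k\le m$. Then, for an absolute constant $C$,
$$|x_k|\le Cb_k^\kappa\big(|x_m|\,b_m^{-\kappa}+B\big).$$

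*Proof.* Let $j\ge2$ and $\rho_j=|r_j+h_je^{i\Theta}|$. Since $h_j\le1-r_j$, we have $\rho_j^2\le1-2\kappa r_j(1-r_j)$. Also
$$-\log r_j\le(1-r_j)/r_j\le r_j(1-r_j)+3/j^2.$$
Thus $\rho_j\le r_j^\kappa e^{2/j^2}$. Using $b_j\le2b_{j-1}$, Lemma B.1 gives
$$\frac{|x_{j-1}|}{b_{j-1}^\kappa}\le e^{2/j^2}\frac{|x_j|}{b_j^\kappa}+6B\Delta_j .$$
Iterating proves the claim. $\square$

**Proof of Proposition 4.1.** Apply Lemma B.1 with $\alpha=1$ and $\beta=\sin\theta$. The lower multipliers are $\cos\Delta_k$, with product at least $1/2$. The upper multipliers are at most $\sqrt{1+k^{-2}}$, with product at most $e^{\pi^2/12}<3$. Both bounds now follow from $\sum_k\ell_k\le2$. $\square$

## C. Proof of Theorem 3.1

Fix a step $k$. Let $Y=|U|^2D-\langle D,U\rangle U$. This function of $x$ is real analytic on $\mathbb R^d$, and $\Omega=\{Y\ne0\}$ is the set where $D$ and $U$ are independent. On $\Omega$, the step with $\theta$ set to $\Theta$ has the form
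$$T_k(x)=\alpha x+\text{const}+\beta V(x),\qquad V=|D|n,$$
with constants $\alpha,\beta>0$. We claim that $\Omega$ has full measure and that $T_k$ pulls null sets back to null sets.

**Reduction to one point.** Write $V=\sqrt f\,Y$ with $f=|D|^2/|Y|^2$. Its Jacobian is
$$\nabla V=\sqrt f\,\big(\nabla Y+Y\nabla f^\top/(2f)\big).$$
Therefore
$$\det\big(\alpha^2I-\beta^2(\nabla V)^2\big)=\det(\nabla T_k)\det(\alpha I-\beta\nabla V) \tag{11}$$
is a real analytic function on $\mathbb R^d$ divided by a power of $|D|^2|Y|^2$.

A nonzero real analytic function has a null zero set. It thus suffices to find one point of $\Omega$ where (11) is nonzero. Then $T_k$ is a local diffeomorphism outside a null set, and the claim follows.

**A point far from the origin.** Choose $\xi$ so that the numbers $\langle\xi,\mu_j\rangle$ are distinct. Let $j_*$ maximize them among $j\ne1$, and let $\mathbf e$ be the unit vector along $\mu-\mu_{j_*}$. By (2), for $y$ near $\xi$ and $t\to\infty$,
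$$\frac{g(ty)}{|g(ty)|}\to\mathbf e,\qquad \frac{D(ty)}t\to ay,\qquad \frac{U(ty)}t\to ay .$$
The convergence is $C^1$ in $y$, because the ratio of each subdominant weight to a dominant one decays exponentially together with its derivatives.

Write $y=z\mathbf e+w$ with $w\perp\mathbf e$, and perturb $\xi$ so that $w\ne0$. The vector $n$ is the normalized projection of $g$ onto $U^\perp$. Hence $V(ty)/t\to aV_0(y)$ in $C^1$ near $\xi$, where
$$V_0(y)=|w|\,\mathbf e-z\,w/|w|.$$
The eigenvalues of $\nabla V_0$ are $\pm i$ and, with multiplicity $d-2$, the number $-z/|w|$. Perturb $\xi$ again so that $a\beta|z|/|w|\ne\alpha$. Then $t\xi\in\Omega$ and (11) is nonzero there for large $t$. This proves the claim.

**Conclusion.** For almost every $x_T$, the orbit under $T_N,\dots,T_1$ is defined and has $\gamma>0$ at all $N$ steps. If $\omega\ge1+\Theta/\min\gamma$, ADG follows exactly this orbit. Apply Lemma B.2 with $m=N$ and $k=1$, and then (10). Since $b_1\le b_1/b_N\le\pi/(2N)$, the bound follows. Intersecting the full-measure sets over $N$ gives the iterated limit. $\square$

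## D. Proof of Theorem 3.2

The lower multiplier in Lemma B.1 is at least
$$f_k=r_k+(1-\kappa)h_k=(1-\kappa)\cos\Delta_k+\kappa r_k\ge\cos\Delta_k\,\max\{\tfrac12,r_k^\kappa\}.$$
The last step uses $\kappa\le1/2$ and the weighted arithmetic–geometric mean inequality.

Put $A_k=\prod_{j>k}f_j$. Use the first alternative for $f_k$ and the second for the factors with $j>k$. By (7), $A_{k-1}\ge b_k^\kappa/4$. Consequently
$$\frac{|x_{k-1}|}{A_{k-1}}\ge\frac{|x_k|}{A_k}-8|\mu|\Delta_k .$$
The total subtraction is at most $4\pi|\mu|\le|x_T|/2$. Hence
$$\min\{|x_k|,|x_{k-1}|\}\ge\tfrac18b_k^\kappa|x_T|\qquad(1\le k\le N). \tag{12}$$

Fix $\sigma\in(0,1]$, and let $k$ be the largest index with $b_k\le\sigma$. Then $|x_k|\ge\sigma^\kappa|x_T|/8$. This is trivial if $k=N$, and otherwise follows from (12) at $k+1$.

For the remaining steps, write
$$x_{j-1}=\cos\Delta_j\,x_j+\ell_j\mu+\frac{\sin\Delta_j}{b_j}(G-D).$$
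Set $\Lambda=1+\omega R/|x_T|$. Equations (7) and (9) give
$$|x_0|\ge\tfrac12|x_k|-2\sigma^2(|\mu|+2\pi\omega R)\ge|x_T|\big(\sigma^\kappa/16-14\Lambda\sigma^2\big).$$
Choose $\sigma^{2-\kappa}=1/(448\Lambda)$. The right side becomes $|x_T|(448\Lambda)^{-\tau}/32$. Since $448^\tau\le448^{1/3}<8$, the theorem follows. $\square$

## E. Proof of Theorem 3.3

In this appendix, constants in $O(\cdot)$ depend only on $\Theta$. The constants $c,C$, and those in $\asymp$, may depend on everything except $N$, $\omega$, and the step index.

### E.1 The Angular Recursion

Let the unit vector $\mathbf e$ span the line of means, oriented so that $\mu$ has the largest coordinate. By (2), $g=\Gamma\mathbf e$, where $0<\Gamma\le R$. The function $\Gamma$ depends only on $\langle x,\mathbf e\rangle$ and $\varphi$, and is uniformly Lipschitz in $x$. By (10), the trajectory is bounded, so $\Gamma\ge c$ along it.

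Discard the null set $x_T\in\mathbb R\mathbf e$. The trajectory stays in $\operatorname{span}(\mathbf e,x_T)$. Identify this plane with $\mathbb C$ so that $\mathbf e=1$ and $\operatorname{Im}x_T>0$.

Fix a small $\varepsilon>0$ depending only on $\Theta$, and take $C_0=16/(\varepsilon a_T^3)$. Let $D_k=a_kx_k+b_k^2\mu$. From (12),
$$b_k^2B\le\varepsilon a_T^2b_k|D_k|,\qquad |D_k|\asymp|x_k|. \tag{13}$$
Put $\psi_k=|\arg D_k|\in[0,\pi]$. Then $\gamma$ is acute and $\sin\gamma=b_k^2\Gamma\sin\psi_k/|U|$. Thus
$$\gamma=O(\varepsilon\sin\psi_k),\qquad \gamma\asymp b_k^2\sin\psi_k/|x_k|. \tag{14}$$

Write $\Delta=\varphi_T/N$ and $H_k=\tan\Delta/\tan\varphi_k\in[a_T/k,\,1/k]$. If $\operatorname{Im}D_k>0$, then $n=-iU/|U|=-ie^{i\gamma}D_k/|D_k|$. Substitution in (4) gives
$$D_{k-1}=\frac{a_{k-1}\cos\Delta}{a_k}(\zeta_kD_k-E_k), \tag{15}$$
where
$$\zeta_k=1-H_k+H_k(\cos\theta-ie^{i\gamma}\sin\theta),\qquad E_k=H_k\tan\varphi_{k-1}\tan\varphi_k\,\mu .$$
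In the lower half-plane $\zeta_k$ is conjugated, and on the real axis $\zeta_k=1$.

Let $t_k=|\arg\zeta_k|$. We have $\operatorname{Re}\zeta_k\in[1/2,2]$ and $t_k\asymp H_k\theta$. The number $E_k$ is real, and $|E_k|\le\varepsilon b_kH_k|D_k|$ by (13). Subtracting a real $E$ from $w$, with $|E|\le|w|/2$, changes its argument by $O(|E|\,|\sin\arg w|/|w|)$. Hence
$$\psi_{k-1}=|\psi_k-t_k|\,\big(1+O(\varepsilon b_kH_k)\big). \tag{16}$$

Define
$$\delta_k=\arctan\frac{sH_k}{1-\kappa H_k},\qquad K_k=\frac{\omega b_k}{N|x_k|}.$$
The formula for $\zeta_k$, equation (14), and $H_kb_k^2\asymp b_k/N$ give
$$\begin{aligned}
&t_k\le\delta_k\ \text{ and }\ t_k\le CK_k\psi_k&&\text{at every step},\\
&t_k=\delta_k+O(\varepsilon H_k\psi_k)&&\text{at a saturated step},\\
&t_k\ge cK_k\sin\psi_k&&\text{at an unsaturated step, if }\omega\ge2.
\end{aligned} \tag{17}$$

For $k\ge2$, we have $H_{k-1}-H_k=\tan\Delta\sin\Delta/(b_{k-1}b_k)\ge H_k^2$. The derivative of $\arctan(sH/(1-\kappa H))$ lies in $[s,2s]$ for $H\in[0,1]$. Therefore
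$$sH_k\le\delta_k\le2H_k,\qquad \delta_{k-1}-\delta_k\ge sH_k^2. \tag{18}$$
For large $N$, we also have $H_{k-1}\le3H_k$.

### E.2 The Lower Bound

Equation (12) gives $|x_0|\ge cN^{-\kappa}$. For the other term, put
$$\sigma=c_0\min\{1,N/\omega\}^{1/(1-\kappa)},$$
with $c_0\in(0,1]$ to be chosen. Let $k$ be the largest index with $b_k\le\sigma$. As in Appendix D, $|x_k|\ge\sigma^\kappa|x_T|/8$.

Suppose that $t_i\le\psi_i$ for $j<i\le k$. Since $\sum_ib_iH_i\le N\tan\Delta\le2$, equation (16) telescopes to
$$\sum_{j<i\le k}t_i\le\pi+O(\varepsilon).$$
Also $|\zeta_i|\ge\max\{1/2,\,1-H_i\theta\}\ge e^{-Ct_i}$. Equations (7), (13), and (15) now yield $|x_j|\ge c'|x_k|$, where $c'$ does not depend on $c_0$.

For $j\ge1$, it follows that $K_j\le Cc_0^{1-\kappa}/c'$. If $c_0$ is small enough, (17) gives $t_j\le\psi_j$. Downward induction from $j=k$ proves $|x_0|\ge c\sigma^\kappa$, as required.

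### E.3 The Upper Bound

By (10), we may assume that both $N$ and $\omega/N$ exceed sufficiently large constants. Fix $\eta>0$ such that
$$\tfrac12sa_T\log\frac1{9\eta}>\pi .$$
Call step $k$ *stiff* if $K_k\ge K_*$, where $K_*$ is a large constant. Taking $\omega/N$ large after fixing $K_*$ makes all steps $k\ge\eta N$ stiff. By (17), a stiff unsaturated step satisfies
$$\sin\psi_k\le\frac{t_k}{cK_*}\le\frac{\delta_k}{cK_*}. \tag{19}$$

**Step 1: reaching the axis.** The initial angle $\psi_N\in(0,\pi)$ does not depend on $N$. If $k\ge\eta N$ and $\delta_k<\psi_k\le\psi_N$, then $\sin\psi_k\ge\delta_k/2$ for large $N$. By (19), the step is saturated. Equations (16)–(18) give
$$\psi_{k-1}\le\psi_k-sH_k/2\le\psi_k-sa_T/(2k).$$
Thus the largest index $k_1$ with $\psi_{k_1}\le\delta_{k_1}$ satisfies $k_1\ge8\eta N$.

If $\psi_k\le\delta_k$ and $k\ge2$, the same equations give $\psi_{k-1}\le\delta_k+O(\varepsilon H_k^2)\le\delta_{k-1}$. Hence $\psi_k\le\delta_k$ for all $1\le k\le k_1$.

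**Step 2: avoiding near-exact alignment.** Put $m_k=\min\{\psi_k,\psi_{k-1}\}$. We show that, for almost every seed and all large $N$,
$$m_{k_1}\ge cN^{-3}. \tag{20}$$
Define maps of the whole plane, independent of $\omega$, by
$$S_k(x)=r_kx+\frac{\sin\Delta}{b_k}\left[(1-\kappa)D-\frac{is|D|U}{\max\{|U|,|D|/2\}}\right],$$
where the bracket is zero if $D=U=0$. The bracket is globally Lipschitz in $(D,U)$, being homogeneous of degree one and Lipschitz on the unit sphere.

For $k\ge\eta N$, the map $S_k-\mathrm{id}$ therefore has Lipschitz constant at most $C/N$, and $|S_k(0)|\le C/N$. For large $N$, the compositions $S_k\circ\dots\circ S_N$ are uniformly bi-Lipschitz and send a fixed disc into a fixed disc. Within any fixed disc, the starting points for which some such iterate has $|\operatorname{Im}x|\le N^{-3}$ thus have area at most $CN^{-2}$.

By Borel–Cantelli, almost every starting point avoids this event for all large $N$. The exceptional planar set lifts to a null set of $\mathbb R^d$, by cylindrical coordinates about $\mathbf e$.

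For $k>k_1$, our steps are saturated and $t_k\le\delta_k<\psi_k$. The trajectory remains in the upper half-plane and agrees with the $S$-orbit through $x_{k_1}$. If step $k_1$ is saturated, it agrees through $x_{k_1-1}$ as well. Otherwise (16) and (19) give $\psi_{k_1-1}\ge2\psi_{k_1}$. Since $\psi_k\ge a_T|\operatorname{Im}x_k|/|D_k|$, we obtain (20).

**Step 3: repulsion from alignment.** Consider a stiff step $k\le k_1$. If it is saturated, then
$$\psi_{k-1}=\delta_k-\psi_k+O(\varepsilon H_k^2).$$
If it is unsaturated, (19) gives $t_k\ge5\psi_k$, so
$$2\psi_k\le\psi_{k-1}\le\delta_k-\psi_k+O(\varepsilon H_k^2).$$
Apply these alternatives to two consecutive stiff steps and use (18). With $c_1=sa_T^2/2$ and $\varepsilon$ small, we obtain
$$\psi_{k-2}\ge\min\{2\psi_{k-1},\ \psi_k+c_1/k^2\}.$$
As long as the steps involved remain stiff, this implies
$$m_{k-1}\ge m_k,\qquad m_{k-2}\ge m_k+\min\{m_k,\,c_1/k^2\}. \tag{21}$$

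Let $k_*$ be the largest index that is either at most $10$ or not stiff. Then $10\le k_*<\eta N$.

By (20) and (21), at most $C\log N$ doublings lead to an index $k_2\ge4\eta N$ with $m_{k_2}\ge c_1/k_2^2$. The inequality $m_k\ge c_1/k^2$ persists at every second index above $k_*$, since $2/k^2\ge1/(k-2)^2$ for $k\ge7$. Summing the increments in (21) gives
$$\psi_k\ge m_k\ge\frac{c_1}2\left(\frac1{k+3}-\frac1{k_2}\right)\ge\frac{c_1}{8k}\qquad(k_*<k\le2\eta N).$$
The constant $c_1$ does not depend on $K_*$, and $\delta_k\le2/k$. For large $K_*$, this is incompatible with (19). All these steps are therefore saturated.

**Step 4: the final norm.** Lemma B.2 with $m=\lfloor2\eta N\rfloor$, followed by (10), gives
$$|x_{k_*}|\le Cb_{k_*}^\kappa,\qquad |x_0|\le Cb_{k_*}^\kappa .$$
If $k_*=10$, then $b_{k_*}\le C/N$. Otherwise $K_{k_*}<K_*$, which gives $b_{k_*}^{1-\kappa}\le CN/\omega$. In either case the claimed upper bound follows. $\square$

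## F. Proof of Theorem 3.4

Constants here depend only on $\Theta$ and $\varphi_T$. Fix a small $\eta>0$. By Gaussian concentration, with probability at least $1-Ce^{-cd}$,
$$\big||x_T|^2/d-1\big|\le\eta,\qquad |(x_{T,1},x_{T,2})|\le\eta\sqrt d .$$
We work on this event, which does not depend on $\omega$. Dots denote derivatives in $v=\log(b_T/b)$.

### F.1 Existence and the Lower Bound

By (5),
$$\frac d{dv}\log|x|=-(1-\cos\theta)+\sin\theta\sin\gamma\in[-\kappa,\gamma]. \tag{22}$$
Hence $|x(v)|\ge|x_T|e^{-\kappa v}$, and (8) gives $\gamma\le Ce^{-v}/d$. In particular,
$$|x(v')|\le e^{C/d}|x(v)|\qquad(v'\ge v). \tag{23}$$

The vector field is locally Lipschitz where $D,U\neq0$ and $\gamma<\pi/2$. Indeed,
$$\sin\theta\,|D|n=\frac{\sin\theta}{\sin\gamma}(D-\operatorname{proj}_UD),$$
and the scalar factor extends to a Lipschitz function of $\gamma\in[0,\pi/2]$. For large $d$, the solution therefore exists and is unique for all $v\ge0$.

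By (9), $|\dot x|\le C\omega e^{-2v}/\sqrt d$. Thus $x_0=\lim_{v\to\infty}x(v)$ exists, and
$$|x_0|\ge|x_T|e^{-\kappa v}-C\omega e^{-2v}/\sqrt d\qquad\text{for every }v\ge0 .$$
Taking $e^{(2-\kappa)v}$ to be a large constant times $1+\omega/d$ proves the lower bound.

### F.2 The Guidance Direction

Put $L^2=|D|^2+b^2d$. By (23), $L\le\frac32\sqrt d$.

**Lemma F.1.** There is a scalar $\xi$ such that $\sqrt d\,g=\mathbf e(\log L)+\xi U+O(b/L)$.

*Proof.* Inside the ball of radius $2\sqrt d$, and away from the origin,
$$\nabla F(y)=\mathbf e(\log|y|)+\frac{\langle y,\mathbf e'(\log|y|)\rangle}{|y|^2}\,y.$$
Take $\xi=\langle D,\mathbf e'(\log L)\rangle/L^2$, so that $|\xi|\le\lambda/L$. For $y=D+bZ$, define
$$X=\big||y|-L\big|/L,\qquad Y=b|(Z_1,Z_2)|/L .$$
Then, almost everywhere,
$$|\nabla F(y)-\mathbf e(\log L)-\xi y|\le C(X+Y). \tag{24}$$
For $X\le1/4$, the point $y$ lies inside the ball. Inequality (24) then follows from the gradient formula, because $\mathbf e'$ is supported on the first two coordinates. For $X>1/4$, the left side is at most $C(1+|y|/L)\le C'X$.

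For standard Gaussian $Z$,
$$\mathbb E(|y|^2-L^2)^2=4b^2|D|^2+2b^4d\le4b^2L^2.$$
Thus $\mathbb E(X+Y)\le4b/L$. The unconditional posterior has density at most $e^4$ relative to this Gaussian, and its mean is $U$. Average (24) under that posterior and use (1). $\square$

### F.3 The Sample Does Not Catch the Spiral

If $\omega b_T^2\le240d$, the upper bound follows from (23). Otherwise define $v_*>0$ by
$$e^{(2-\kappa)v_*}=\frac{\omega b_T^2}{240d}.$$
Write $\mathbf e=\mathbf e(\log L)$ and $\mathbf f=-\mathbf e'(\log L)/\lambda$. These vectors are orthonormal. Put
$$u=x/|x|,\qquad u_1=\langle u,\mathbf e\rangle,\qquad u_2=\langle u,\mathbf f\rangle,\qquad \varrho=\sqrt{1-u_1^2}.$$
Consider the maximal initial subinterval of $[0,v_*]$ on which
$$\varrho\ge1/20,\qquad |x|\le\tfrac32\sqrt d\,e^{-\kappa v}. \tag{25}$$
Both inequalities are strict at $v=0$. We show that they stay strict.

Let $\epsilon(v)=e^{-v/2}/\sqrt d$. By Section F.1, both $b/L$ and $\gamma$ are $O(\epsilon)$. Lemma F.1 therefore gives
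$$\sqrt d\,\operatorname{proj}_{U^\perp}g=\mathbf e-u_1u+O(\epsilon).$$
For large $d$, this vector has length at least $1/40$. By (8) and (25),
$$\gamma\ge\frac{b_T^2e^{-(2-\kappa)v}}{60d}.$$
Hence $(\omega-1)\gamma\ge\Theta$ throughout the interval. Equation (5) becomes
$$\frac d{dv}\log|x|=-\kappa+O(\epsilon),\qquad \dot u=s\,\frac{\mathbf e-u_1u}{\varrho}+O(\epsilon). \tag{26}$$
Since $\int_0^\infty\epsilon\,dv=2/\sqrt d$, the second inequality in (25) stays strict.

For the first, let $W=-\lambda\,\frac d{dv}\log L$. Then $\dot{\mathbf e}=W\mathbf f$ and $\dot{\mathbf f}=-W\mathbf e$. From (26),
$$\dot u_1=s\varrho+Wu_2+O(\epsilon),\qquad \dot u_2=-\frac{u_1}{\varrho}(su_2+W\varrho)+O(\epsilon).$$
Consider $P=\varrho-u_2$. It is a spherical analogue of the conserved quantity in the classical equal-speed pursuit problem (see Nahin, 2007). Using $\dot\varrho=-u_1\dot u_1/\varrho$, we get
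$$\dot P=\frac{u_1}{\varrho}(W-s)P+O(\epsilon).$$
Since $|u_2|\le\varrho$, we have $0\le P\le2\varrho$. Thus
$$|\dot P|\le2|W-s|+C\epsilon. \tag{27}$$

It remains to bound the total difference between the two speeds. Put
$$z=e^{-2v},\qquad \chi=\frac{d\,e^{-2\kappa v}}{|x|^2},\qquad Q=\frac{L^2}{|x|^2}=1+b_T^2(\chi z^{1-\kappa}-z).$$
Because $\lambda\kappa=s$, equation (26) yields
$$W-s=-\frac\lambda2\,\frac d{dv}\log Q+O(\epsilon).$$

Set $\eta'=\eta+d^{-1/2}$. By (26), both $\sup|\chi-1|$ and the total variation of $\chi$ are $O(\eta')$. On $[0,1]$, the function $z^{1-\kappa}-z$ is concave and vanishes at both ends. Its maximum is
$$\kappa(1-\kappa)^{(1-\kappa)/\kappa}\le\kappa/2,$$
by Bernoulli's inequality and $\kappa\le1/2$. Hence $Q\ge1-O(\eta')$, and $\log Q$ has total variation at most $\kappa+O(\eta')$.

Since $P(0)\ge1-O(\eta)$, integrating (27) gives
$$P\ge1-\lambda\kappa-O(\eta')\ge1-\frac{\sqrt3}2-O(\eta')\ge0.12$$
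for small $\eta$ and large $d$. Therefore $\varrho\ge0.06>1/20$, and (25) holds on all of $[0,v_*]$.

Finally, (23) and (25) give
$$|x_0|\le C\sqrt d\,e^{-\kappa v_*}\le C'\sqrt d\,(1+\omega/d)^{-\tau}.\qquad\square$$
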